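\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Superlinear Convergence for the Parallel Polyhedral Projection Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Barros, Guigues, and Behling on the superlinear convergence of the Parallel Polyhedral Projection Method (3PM). Earlier proofs of this theorem and of its close relatives rely on an error bound and compare the projections made at two iterations. We need neither ingredient. We divide the inequalities of a single iteration by the current error and pass to the limit. The rescaled next error becomes both normal and tangent to the feasible set, so it is zero. The proof uses only the characterization of projections and the separation theorem. It also gives superlinear convergence of the inexact variant A3PM when the accuracy parameters tend to zero.
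\end{abstract}

\section{Introduction}\label{sec1}

Given closed convex sets $U_1,\dots,U_m\subset\R^n$ that have a point in common, the Convex Feasibility Problem asks for such a point:
\begin{equation}\label{CFP}
\text{find } u\in U:=\bigcap_{i=1}^m U_i .
\end{equation}

Classical algorithms for \eqref{CFP} compose or average the projections onto the sets $U_i$, and converge linearly under an error bound \cite{BB96}. Each projection also provides a half-space containing $U$, and one can gain speed by projecting onto several of these half-spaces at once. Garc\'ia-Palomares \cite{GP98} obtained superlinear convergence with an idea of this kind for smooth convex inequalities, and Pang developed it for intersections of sets \cite{PangSIP,PangImp,PangNC}. Barros, Guigues, and Behling \cite{BGB} study the version that uses one new half-space per set at each iteration, which they call the \emph{Parallel Polyhedral Projection Method} (3PM).

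The main theorem of \cite{BGB}, Theorem 2.12, states that 3PM converges superlinearly if $U$ has nonempty interior, the boundaries $\partial U_i$ are differentiable manifolds, and the iterates eventually stay outside every set that is active at the limit. The closest earlier results are \cite[Corollary 3.12]{PangImp} and \cite[Theorem 4.5]{PangNC}. All three proofs follow the same plan. They bound the new error by a multiple of the distance to $U$, use an error bound to pass to the distance to the farthest set $U_i$, and estimate this last distance by comparing the supporting half-spaces of two iterations.

This work makes two contributions.

\medskip
\noindent\textbf{A proof without an error bound.} We prove \cite[Theorem 2.12]{BGB} in full, as Theorem \ref{super}, without any of these three stages. If $\bar x$ is the limit of the iterates $x_k$, we show directly that zero is the only cluster point of $(x_{k+1}-\bar x)/\|x_k-\bar x\|$.

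The facts behind this argument have precedents. That the iterates approach their limit along normal directions was proved for this kind of method by Pang \cite[Lemma 5.4]{PangSIP}, and for general Fej\'er monotone sequences by Bauschke, Krishan Lal, and Wang \cite{BKW}. Step 2 of our proof contains a limiting form of the supporting hyperplane estimate \cite[Theorem 2.1]{PangSIP}. Step 3 is the classical perturbation that derives Abadie's constraint qualification from Slater's. Our observation is that, after rescaling, these facts take a few lines each and suffice on their own.

\medskip
\noindent\textbf{Linear rate and inexact variant.} The same rescaling recovers the linear convergence theorems of \cite{BGB} with a better constant. It also proves superlinear convergence when all projections are approximate, with accuracy parameters tending to zero. For this variant, called A3PM, the proofs in \cite{BGB} cover global and linear convergence.

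\medskip
Section \ref{sec2} contains the analysis of 3PM and a comparison with the earlier proofs. Section \ref{sec3} treats A3PM.

\subsection{Basic definitions and notation}

We write $P_C(x)$ for the Euclidean projection of $x$ onto a nonempty closed convex set $C\subset\R^n$, and $\dist(x,C)=\|x-P_C(x)\|$. Two textbook results are used.
\begin{itemize}
\item \emph{Projection} \cite[Theorem 3.16]{BC}: the point $p=P_C(x)$ satisfies $\ip{x-p}{y-p}\le0$ for all $y\in C$.
\item \emph{Separation} \cite[Theorem 11.3]{Roc}: if $A,B\subset\R^n$ are nonempty, convex, and disjoint, then some unit vector $a$ satisfies $\ip{a}{y}\le\ip{a}{y'}$ for all $y\in A$ and $y'\in B$.
\end{itemize}
Expanding the square shows that, for any three points,
\begin{equation}\label{obtuse}
\ip{x-p}{y-p}\le0\quad\Longrightarrow\quad \|x-y\|^2\ge\|x-p\|^2+\|p-y\|^2 .
\end{equation}

A vector $a$ is \emph{normal} to $C$ at $\bar x\in C$ if $\ip{a}{y-\bar x}\le0$ for all $y\in C$. When $a\ne0$, this inequality is strict for $y\in\inte(C)$. We call $C$ \emph{smooth at} $\bar x$ if it has at most one unit normal there.

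\section{The Parallel Polyhedral Projection Method (3PM)}\label{sec2}

\subsection{3PM method}

From any $x_1\in\R^n$, the method computes $p_{ik}:=P_{U_i}(x_k)$ for $i=1,\dots,m$, forms the sets
\begin{equation}\label{sets}
S_{ik}:=\{y:\ip{x_k-p_{ik}}{y-p_{ik}}\le0\},\qquad \Omega_k:=\bigcap_{i=1}^m S_{ik},
\end{equation}
and moves to $x_{k+1}:=P_{\Omega_k}(x_k)$. By the projection inequality, $U_i\subset S_{ik}$, and hence $U\subset\Omega_k$.

If some $x_k$ lies in $U$, the problem is solved and the sequence is constant from then on. Statements about rates refer to the other case, in which $x_k\notin U$ for all $k$.

\subsection{Convergence analysis}

\subsubsection{Convergence proof}

Global convergence \cite[Theorem 2.6]{BGB} follows from the usual Fej\'er argument \cite{BB96}. We include it because it also yields inequality \eqref{normal}, which we need below.

\begin{theorem}\label{global}\emph{(Global convergence of 3PM)\textbf{.}}
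The sequence $(x_k)$ converges to a point $\bar x\in U$. The errors $t_k:=\|x_k-\bar x\|$ are nonincreasing, and
\begin{equation}\label{normal}
2\ip{x_k-\bar x}{u-\bar x}\le t_k^2\qquad\text{for all } u\in U \text{ and all } k.
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta_k:=\max_i\dist(x_k,U_i)$. Since $x_{k+1}\in S_{ik}$, \eqref{obtuse} gives $\|x_k-x_{k+1}\|\ge\|x_k-p_{ik}\|$ for every $i$, so $\|x_k-x_{k+1}\|\ge\delta_k$. Since $U\subset\Omega_k$, \eqref{obtuse} with $p=x_{k+1}$ now gives
\begin{equation}\label{fejer}
\|x_k-u\|^2\ge\delta_k^2+\|x_{k+1}-u\|^2\qquad\text{for all } u\in U.
\end{equation}
Thus $(x_k)$ is bounded and $\delta_k\to0$, so $(x_k)$ has a cluster point $\bar x\in U$. By \eqref{fejer}, $t_k$ is nonincreasing, and therefore tends to $0$. Finally, for $u\in U$, the nonincreasing sequence $\|x_k-u\|^2$ is at least its limit $\|\bar x-u\|^2$. Expanded, this inequality is \eqref{normal}.
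\end{proof}

\subsubsection{Linear convergence of 3PM}

The next result is not needed for superlinear convergence. It implies \cite[Theorem 2.8]{BGB}, where the contraction factor for large $k$ is $\sqrt{1-\omega^2/4}$. The gain comes from the limit $\dist(x_k,U)/t_k\to1$, which appears in the proof of \cite[Theorem 3.10]{PangImp}.

\begin{theorem}\label{linear}\emph{(Linear convergence of 3PM)\textbf{.}}
Suppose that, for some $\omega\in(0,1)$, the error bound
\begin{equation}\label{EB}\tag{EB}
\omega\dist(x,U)\le\max_i\dist(x,U_i)
\end{equation}
holds for all $x$ near $\bar x$. Then $\rho:=\limsup_k t_{k+1}/t_k\le\sqrt{1-\omega^2}$.
\end{theorem}

\begin{proof}
Translate so that $\bar x=0$. Take a subsequence along which $t_{k+1}/t_k\to\rho$ and $x_k/t_k$ tends to a unit vector $e$. Dividing \eqref{normal} by $t_k$ gives $\ip{e}{u}\le0$ for all $u\in U$. Hence, along the subsequence,
\[
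\dist(x_k,U)\ge\ip{e}{x_k-P_U(x_k)}\ge\ip{e}{x_k}=(1+o(1))\,t_k .
\]
Together with \eqref{EB} and \eqref{fejer} for $u=0$, this yields $1\ge\omega^2+\rho^2$.
\end{proof}

\subsubsection{Superlinear convergence of 3PM}

We use the manifold hypothesis of \cite{BGB} only through the following standard consequence.

\begin{lemma}\label{smooth}\emph{(Uniqueness of the normal)\textbf{.}}
Let $C$ be closed and convex with nonempty interior. If $\partial C$ is a differentiable manifold near $\bar x\in\partial C$, then $C$ is smooth at $\bar x$.
\end{lemma}

\begin{proof}
The boundary of such a set has dimension $n-1$. If $a$ is normal at $\bar x$, then $\bar x$ maximizes $\ip{a}{\cdot}$ on $\partial C$, so $a$ is orthogonal to the tangent hyperplane. Two unit normals are therefore equal or opposite. They cannot be opposite, since $C$ would then lie in a hyperplane.
\end{proof}

By this lemma, the following statement contains \cite[Theorem 2.12]{BGB}.

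\begin{theorem}\label{super}\emph{(Superlinear convergence of 3PM)\textbf{.}}
Let $\bar x$ be the limit of the 3PM sequence $(x_k)$, and let $I:=\{i:\bar x\notin\inte(U_i)\}$. Suppose that $\inte(U)\ne\emptyset$ and that, for each $i\in I$, the set $U_i$ is smooth at $\bar x$ and $x_k\notin U_i$ for all large $k$. Then
\[
\lim_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}=0 .
\]
\end{theorem}

\begin{proof}
Translate so that $\bar x=0$; thus $t_k=\|x_k\|\to0$. By \eqref{obtuse} with $y=0$, the points $x_{k+1}$ and $p_{ik}$ have norm at most $t_k$. So it suffices to show that every cluster point $v$ of the bounded sequence $(x_{k+1}/t_k)$ is zero. Pass to a subsequence along which, for all $i\in I$,
\[
\frac{x_{k+1}}{t_k}\to v,\qquad \frac{p_{ik}}{t_k}\to q_i,\qquad
\nu_{ik}:=\frac{x_k-p_{ik}}{\|x_k-p_{ik}\|}\to\nu_i .
\]

\emph{Step 1: $v$ is normal to $U$.} For $u\in U$, \eqref{normal} gives $2\ip{x_{k+1}}{u}\le t_{k+1}^2\le t_k^2$. Dividing by $t_k$ and taking the limit,
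\begin{equation}\label{step1}
\ip{v}{u}\le0\qquad\text{for all } u\in U.
\end{equation}

\emph{Step 2: $v$ is tangent to each $U_i$.} Let $i\in I$. By \eqref{sets}, the inequality
\[
\ip{\nu_{ik}}{y}\le\ip{\nu_{ik}}{p_{ik}}
\]
holds for all $y\in U_i$ and for $y=x_{k+1}$. For fixed $y\in U_i$, its limit is $\ip{\nu_i}{y}\le0$, so $\nu_i$ is the unit normal of $U_i$ at $0$. In particular $\ip{\nu_i}{p_{ik}}\le0$, and hence $\ip{\nu_i}{q_i}\le0$. For $y=x_{k+1}$, we divide by $t_k$ before taking the limit and obtain
\begin{equation}\label{step2}
\ip{\nu_i}{v}\le\ip{\nu_i}{q_i}\le0 .
\end{equation}

\emph{Step 3: $v=0$.} Fix $z\in\inte(U)$, let $\eta>0$, and put $w:=v+\eta z$. By \eqref{step2}, $\ip{\nu_i}{w}<0$ for all $i\in I$. We claim that the ray $\{sw:s>0\}$ meets every $U_i$. This is clear if $i\notin I$. If the ray missed $U_i$ for some $i\in I$, separation would give a unit vector $a$ with
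\[
\ip{a}{y}\le s\ip{a}{w}\qquad\text{for all } y\in U_i \text{ and } s>0 .
\]
Letting $s\to0$ shows that $a$ is normal to $U_i$ at $0$, so $a=\nu_i$. Taking $y=0$ then gives $\ip{\nu_i}{w}\ge0$, a contradiction.

Each $U_i$ is convex and contains $0$, so the claim implies that $sw\in U$ for all small $s>0$. By \eqref{step1}, $\|v\|^2+\eta\ip{v}{z}=\ip{v}{w}\le0$. Letting $\eta\to0$ gives $v=0$.
\end{proof}

\subsection{Relation to earlier proofs and to alternating projections}

Besides global convergence, the proof in \cite{BGB} uses a comparison of $t_k$ with $\dist(x_k,U)$, the theorem that $\inte(U)\ne\emptyset$ implies \eqref{EB}, three geometric lemmas (Lemmas 2.9--2.11 there), and an auxiliary sequence on the hyperplanes $\partial S_{ik}$. The proof of \cite[Corollary 3.12]{PangImp} starts from the normality of the directions of approach, which is derived in \cite{PangSIP} from the optimality conditions of the quadratic subproblems. It uses this normality to compare $t_k$ with $\dist(x_k,U)$, and continues with the error bound, the supporting hyperplane estimate, and a trigonometric argument in the plane spanned by two residuals. The proof of \cite[Theorem 4.5]{PangNC} relies on a linear convergence theorem, the error bound, and a comparison of consecutive normals. Pang's results also address quadratic rates and nonconvex sets, which we do not consider.

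The proof of Theorem \ref{super} involves neither the distance to $U$ nor any projection of $x_{k+1}$. This also makes it easy to see where each hypothesis enters.

\begin{remark}\emph{(Weaker hypotheses)\textbf{.}}
The interior point is used only in Step 3. It can be replaced by the assumption that every normal to $U$ at the single point $\bar x$ is a sum of normals to the sets $U_i$ at $\bar x$. Indeed, \eqref{step1} then gives $v=\sum_{i\in I}\lambda_i\nu_i$ with $\lambda_i\ge0$, and \eqref{step2} gives $\|v\|^2=\sum_{i\in I}\lambda_i\ip{\nu_i}{v}\le0$.

The condition $x_k\notin\bigcup_{i\in I}U_i$ is used only to define $\nu_{ik}$. If it holds for just an infinite set of indices $k$, the proof shows that $t_{k+1}/t_k\to0$ along that set.
\end{remark}

\begin{remark}\emph{(The condition on the iterates cannot be dropped)\textbf{.}}
For two sets, 3PM reduces to alternating projections once an iterate lies in one of them \cite[Proposition 2.15]{BGB}. Take the half-planes $U_1=\{(a,b):b\ge0\}$ and $U_2=\{(a,b):b\le a\}$, with $x_1=(-1,0)$. Then $x_2=(-\frac12,-\frac12)$ and $x_3=\frac12x_1$. By homogeneity, $\bar x=0$ and $t_{k+1}/t_k=1/\sqrt2$ for all $k$, although both sets are smooth and $\inte(U)\ne\emptyset$. The statement of \cite[Corollary 3.12]{PangImp} lists no condition on the iterates, but its proof uses angles between consecutive residuals and so presupposes that they are nonzero.
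\end{remark}

\section{The Approximate Parallel Polyhedral Projection Method (A3PM)}\label{sec3}

\subsection{A3PM method}

The following notion is taken from \cite[Definition 3.1]{BGB}.

\begin{definition}\emph{(Approximate projection)\textbf{.}}
Let $\varepsilon\in[0,1)$. A point $p$ is an \emph{$\varepsilon$-projection} of $x$ onto a nonempty closed convex set $C$ if
\[
\dist(p,C)\le\varepsilon\dist(x,C)\qquad\text{and}\qquad \ip{x-p}{y-p}\le0\quad\text{for all } y\in C.
\]
\end{definition}

Since $\dist(\cdot,C)$ is $1$-Lipschitz, such a point satisfies
\begin{equation}\label{length}
\|x-p\|\ge(1-\varepsilon)\dist(x,C).
\end{equation}

Fix parameters $\varepsilon_k\ge0$ with $\bar\varepsilon:=\sup_k\varepsilon_k<1$. In A3PM, $p_{ik}$ is any $\varepsilon_k$-projection of $x_k$ onto $U_i$, the sets $S_{ik}$ and $\Omega_k$ are given by \eqref{sets}, and $x_{k+1}$ is any $\varepsilon_k$-projection of $x_k$ onto $\Omega_k$. As before, $U_i\subset S_{ik}$, $U\subset\Omega_k$, and the sequence is constant once it enters $U$.

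\subsection{Convergence analysis}

Parts (a) and (b) below imply the two convergence theorems of \cite[Section 3]{BGB}. Part (c) allows errors in both phases. A different relaxation, with exact projections onto the sets $U_i$ and with $x_{k+1}\in\Omega_k$, is analyzed in \cite{PangImp}.

\begin{theorem}\emph{(Convergence of A3PM)\textbf{.}}
Let $(x_k)$ be generated by A3PM.
\begin{enumerate}
\item[(a)] The conclusions of Theorem \ref{global} hold.
\item[(b)] If \eqref{EB} holds near $\bar x$, then $\limsup_k t_{k+1}/t_k\le\sqrt{1-(1-\bar\varepsilon)^4\omega^2}$.
\item[(c)] If $(x_k)$ satisfies the hypotheses of Theorem \ref{super} and $\varepsilon_k\to0$, then $t_{k+1}/t_k\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Using \eqref{length} twice and $\Omega_k\subset S_{ik}$, we have
\[
\|x_k-x_{k+1}\|\ge(1-\bar\varepsilon)\dist(x_k,\Omega_k)\ge(1-\bar\varepsilon)\max_i\|x_k-p_{ik}\|\ge(1-\bar\varepsilon)^2\delta_k .
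\]
By \eqref{obtuse}, inequality \eqref{fejer} therefore holds with $(1-\bar\varepsilon)^2\delta_k$ in place of $\delta_k$. The rest of the proofs of Theorems \ref{global} and \ref{linear} uses no other property of the method, so (a) and (b) follow.

For (c), repeat the proof of Theorem \ref{super}, with $\bar x=0$. The bounds $\|x_{k+1}\|,\|p_{ik}\|\le t_k$ still follow from \eqref{obtuse}, and $\nu_{ik}$ is well defined by \eqref{length}. The limit $\nu_i$ is still normal to $U_i$ at $0$, because $U_i\subset S_{ik}$. Exactness was used only in Step 2, through $p_{ik}\in U_i$ and $x_{k+1}\in\Omega_k$. Since $0$ lies in both $U_i$ and $\Omega_k$, we now have instead
\begin{align*}
\ip{\nu_i}{p_{ik}}&\le\dist(p_{ik},U_i)\le\varepsilon_kt_k,\\
\ip{\nu_{ik}}{x_{k+1}-p_{ik}}&\le\dist(x_{k+1},\Omega_k)\le\varepsilon_kt_k .
\end{align*}
Dividing by $t_k$ and taking the limit gives \eqref{step2} again. Steps 1 and 3 are unchanged.
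\end{proof}

\section{Concluding Remarks}

The superlinear convergence of 3PM comes from two constraints on the rescaled error. Fej\'er monotonicity forces its cluster points to be normal to the feasible set, while the supporting half-spaces force them to be tangent. Both constraints survive errors that are small compared with $\|x_k-\bar x\|$, which is why one proof covers the exact and the inexact method.

\end{document}
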